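\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{De}{Definition}[section]
\newtheorem{assp}{Assumption}
\newtheorem{remark}{Remark}[section]
\newtheorem{expl}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}
\title{Gibbs measures and an exact stability criterion for McKean-Vlasov SFDEs with balanced gradient feedback}
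\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stability theory of McKean-Vlasov stochastic functional differential equations (MV-SFDEs) rests mostly on conditions under which the present dominates the past. This paper treats a nonlinear class in which the two have equal weight. The noise is additive, and the drift is minus the gradient of an energy, evaluated at $(X(t)\pm X(t-\tau))/2$. First, without interaction, the invariant measure of the segment process (modulo constants for the minus sign) is shown to be an explicit Gibbs measure. This holds for every delay, every dimension, and every semiconvex potential with locally Lipschitz gradient and finite partition function. Second, for coercive mean-field energies with Lipschitz derivative and no common noise, a free energy on path space is shown to decrease. All stationary laws are determined, and every solution approaches them. Exponential stability holds if and only if the static free energy has a unique critical point and satisfies a logarithmic Sobolev inequality. No convexity, weak interaction or small delay is assumed. Third, this criterion gives uniform-in-time estimates under common noise and for the particle systems. When the energy separates the barycenter from the shape of the law, all invariant measures are found at every intensity of the common noise. As an example, the exact critical delay of a nonlinear alignment model is computed.
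\end{abstract}

\section{Introduction}
This paper is concerned with the exact stability region of nonlinear MV-SFDEs. The question lies between two bodies of work, one on equations with memory and one on mean-field gradient systems.

Chen, Li and Yuan \cite{CLY} developed the basic theory of nonlinear MV-SFDEs with common noise. They proved well-posedness, conditional propagation of chaos on finite intervals, and a Razumikhin theorem extending that of Mao \cite{Mao}. Invariant measures and long-time behavior of path-dependent equations are studied in \cite{BSY,BWY,HRW,LM}. The convergence results there give sufficient conditions of a dissipative or contractive kind. Harris-type theorems \cite{HMS} allow nonconvex drifts, but do not give rates that are uniform in the number of particles. A basic obstacle is that the invariant measure is unknown. It is explicit for linear equations \cite{KM}, whereas nonlinear ones are usually treated by approximation \cite{GLL}.

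Without delay, much more is known for gradient systems. A free energy decreases along solutions, its critical points are the stationary laws, and a logarithmic Sobolev inequality describes exponential relaxation. Phase transitions can therefore be located exactly \cite{Daw,DGPS}. A delay in the drift generally destroys this structure and can produce sustained oscillations.

We show that the structure survives, at every delay, when the present and the past enter with equal weight. Fix $\tau>0$ and $\epsilon\in\{1,-1\}$, and consider
\begin{equation}\label{main}
\begin{gathered}
\dd X(t)=-b\big(MX_t,\cL^1(MX_t)\big)\dd t+\sqrt2\,\dd B(t)+\sqrt2\,\sigma\,\dd B^0(t),\\
MX_t=\frac{X(t)+\epsilon X(t-\tau)}2 .
\end{gathered}
\end{equation}
Here $X_t$ is the segment of $X$, $\cL^1$ is the conditional law given the common noise $B^0$, $\sigma\ge0$, and $b(x,\mu)=\partial_\mu\cE(\mu)(x)$ is the Lions derivative of an energy $\cE$. For $\epsilon=1$, every gradient McKean-Vlasov equation has such a delayed version. For $\epsilon=-1$, the agents react to their displacement over the last $\tau$ units of time. In contrast with \cite{CLY}, the law in the drift involves the delayed state, and the equilibrium is not the zero solution.

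Equation \eqref{main} lies on the boundary of the Razumikhin method. For $\epsilon=1$ and $b(x,\mu)=Lx$, the difference of two solutions satisfies $\dot x(t)=-\frac L2(x(t)+x(t-\tau))$. Its drift vanishes when $x(t-\tau)=-x(t)$, and its decay rate for large $\tau$ is of order $\tau^{-3}$. A Razumikhin condition with constants independent of $\tau$ would give the order $\tau^{-1}$. We use entropy instead.

The main results are the following.
\begin{itemize}
\item \emph{Explicit invariant measures.} Let $b=\nabla V$ be locally Lipschitz with $V$ semiconvex, and let $\sigma=0$. In equilibrium, $MX_t$ has density proportional to $\exp(-V(x)-\frac{1-\epsilon}{2\tau}|x|^2)$, provided that this is integrable. The rest of the segment is an independent Gaussian path (Theorem \ref{Tgibbs}). For globally Lipschitz $\nabla V$ we prove an entropy dissipation inequality that does not depend on the dimension (Theorem \ref{Tent}).
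\item \emph{An exact stability criterion.} Let $\cE$ be coercive with Lipschitz derivative, and let $\sigma=0$. The stationary laws correspond to the critical points of a static free energy. They attract all solutions, so the delay causes no periodic motion (Theorem \ref{TH}). Exponential stability is equivalent to uniqueness of the critical point together with a logarithmic Sobolev inequality (Theorem \ref{Tstab}). For $\epsilon=1$ the criterion does not involve $\tau$, and our rate has the optimal order $\tau^{-3}$.
\item \emph{Common noise and particles.} Under the criterion, the conditional law and the empirical measure satisfy a stability estimate uniformly in time, up to a mean square error of order $\sigma^2+o(1)$ as the number of particles grows (Theorem \ref{Tpart}). If $\cE$ is a function of the barycenter plus a translation invariant term, we find all invariant measures for every $\sigma>0$. If that function is quadratic and the centered equation satisfies the criterion, conditional propagation of chaos is uniform in time (Theorem \ref{Tcommon}).
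\end{itemize}

The closest earlier results that we know concern $\epsilon=-1$ in dimension one. For a phase oscillator with delayed feedback, the density above was derived as an approximation in \cite{MST,DJK}. Example \ref{Elaser} shows that it is exact. Pinsky \cite{Pin} found an explicit invariant measure for a nearest-neighbor walk whose bias depends on the sum of its last $N$ steps, which is a discrete analogue.

Several of our tools are borrowed. The time reversal is in the spirit of the Brownian Burke theorem \cite{OY}. The coupling is that of \cite{ERS}. Combining a reverse with a direct logarithmic Sobolev inequality follows \cite{BE,Mon}, and passing entropy estimates through the particle system follows \cite{DGPS,GM}. The restart argument in Section \ref{Scommon} is standard (see \cite{SS}), and the separation of the barycenter is used without delay in \cite{Mai}.

Section \ref{Spre} fixes notation and quotes two lemmas. Section \ref{Sgibbs} treats the equation without interaction. Section \ref{Sfree} constructs the free energy, and Section \ref{Sstab} proves the stability criterion. Section \ref{Scommon} deals with common noise and particles. Section \ref{Sex} contains two examples, and Section \ref{Scon} concludes.

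\section{Preliminaries}\label{Spre}
Let $C=C([-\tau,0];\R^d)$ with $\|\phi\|=\sup_\theta|\phi(\theta)|$, where $|\cdot|$ is the Euclidean norm. We write $\cP_2$ for the probability measures with finite second moment, $\W_p$ for the Wasserstein distances, and $H(\cdot|\cdot)$ for relative entropy. Set
\[
\Ent_\nu(u)=\int u\log u\,\dd\nu-\int u\,\dd\nu\,\log\int u\,\dd\nu .
\]
For $\mu\in\cP_2(\R^d)$, let $\bar\mu$ be its mean. Let $S(\mu)=\int p\log p\,\dd x$ if $\mu$ has a density $p$, and $S(\mu)=\infty$ otherwise. The letter $K$ denotes constants that may change from line to line.

The Brownian motions $B^0,B,B^1,B^2,\dots$ are standard and independent of each other and of the initial data. We write $\cL$ for the law, and $\cL^1$, $\E^1$ for the conditional law and expectation given $B^0$. Put
\[
M\phi=\frac{\phi(0)+\epsilon\phi(-\tau)}2,\qquad \ell=\frac{1-\epsilon}{\tau},\qquad \bfe(\theta)=1+\ell\theta .
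\]
Then $M(x\bfe)=x$ and $\|x\bfe\|=|x|$ for $x\in\R^d$.

For $\epsilon=1$ the state space is $\cC=C$. For $\epsilon=-1$, equation \eqref{main} is unchanged when a constant is added to $X$, so we work modulo constants. In this case $\cC=\{\phi\in C:\phi(0)+\phi(-\tau)=0\}$, and $X_t$ always denotes the segment with $(X(t)+X(t-\tau))/2$ subtracted.

Let $\phi\in\cC$ be a segment of $\sqrt2$ times a Brownian motion, and let $\Gamma$ be the law of $\chi=\phi-(M\phi)\bfe$. For $\epsilon=1$, $\chi$ is a Brownian path shifted so that $\chi(0)+\chi(-\tau)=0$. For $\epsilon=-1$ it is a Brownian bridge. In both cases $\Gamma$ is centered Gaussian and
\begin{equation}\label{var}
\operatorname{Var}(v\cdot\chi(\theta))\le\tau/2\qquad(|v|=1,\ -\tau\le\theta\le0).
\end{equation}

\begin{De}
For a law $\mu$ on $\R^d$, let $G(\mu)$ be the law of $x\bfe+\chi$, where $x\sim\mu$ and $\chi\sim\Gamma$ are independent. For a law $P$ on $\cC$, let $MP$ be its image under $M$, and set $\cR(P)=H(P|G(MP))$.
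\end{De}

\begin{De}
The static free energy and the Fisher information are
\begin{align}
F(\mu)&=S(\mu)+\cE(\mu)+\frac\ell2\int|x|^2\mu(\dd x),\nonumber\\
I(\mu)&=\sup_{v\in C_c^\infty(\R^d;\R^d)}\int\Big(2\big(b(x,\mu)+\ell x\big)\cdot v-2\operatorname{div}v-|v|^2\Big)\dd\mu .\label{dual}
\end{align}
We call $\mu\in\cP_2(\R^d)$ \emph{critical} if $I(\mu)=0$. On path space we set
\[
\cF(P)=F(MP)+\cR(P),\qquad \cD(P)=\max\Big\{I(MP),\ \frac4\tau\cR(P)\Big\}.
\]
\end{De}

If $I(\mu)<\infty$, then by the Riesz theorem $\mu$ has a weakly differentiable density $p$, and $I(\mu)=\int|\nabla\log p+b(x,\mu)+\ell x|^2\dd\mu$. A critical point satisfies $\nabla p=-(b(x,\mu)+\ell x)p$. For continuous $b$ this gives $p\in C^1$ by Sobolev embedding, and then $p>0$ by solving the equation along lines. The functional $\cR$ is weakly lower semicontinuous, because $H$ is jointly so.

For a function $u$ on $\cC$, let $|\nabla u|(\phi)=\limsup_{\phi'\to\phi}|u(\phi')-u(\phi)|/\|\phi'-\phi\|$.

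\begin{lem}\label{Lgauss}
{\rm(i)} If $u$ is Lipschitz, bounded, and bounded below by a positive constant, then $\Ent_\Gamma(u)\le\frac\tau4\int|\nabla u|^2u^{-1}\dd\Gamma$.

{\rm(ii)} For every $P\in\cP_2(\cC)$, $\W_2^2(P,G(MP))\le\tau\cR(P)$.
\end{lem}
\begin{proof}
By \eqref{var}, the supremum norm is at most $\sqrt{\tau/2}$ times the Cameron-Martin norm. So (i) follows from Gross's inequality \cite[Sections 5.5 and 5.11]{Bog}. Part (ii) follows from Talagrand's inequality on Wiener space \cite{FU}, applied conditionally on $M\phi$.
\end{proof}

\begin{lem}[{\cite[Sections 10.1 and 10.4]{AGS}}]\label{Ltangent}
Let $\mu,\nu\in\cP_2(\R^d)$, and let $\mu$ have a density $p$ with $\sqrt p\in H^1(\R^d)$. If $(\xi,\eta)$ is a $\W_2$-optimal coupling of $\mu$ and $\nu$, then $S(\nu)\ge S(\mu)+\E[\nabla\log p(\xi)\cdot(\eta-\xi)]$.
\end{lem}

\section{The Gibbs measure}\label{Sgibbs}
In this section we study the equation
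\begin{equation}\label{sdde}
\dd X(t)=-\nabla V(MX_t)\dd t+\sqrt2\,\dd B(t).
\end{equation}
The dimension is arbitrary, and $I$ and $\cD$ are taken with $b=\nabla V$.

\begin{assp}\label{A0}
$V\in C^1(\R^d)$, $\nabla V$ is locally Lipschitz, and $V+K|x|^2$ is convex for some $K$. Moreover $Z=\int e^{-V(x)-\ell|x|^2/2}\dd x<\infty$.
\end{assp}

On each interval of length $\tau$, $X-\sqrt2B$ solves an ordinary differential equation with a one-sided Lipschitz field. So \eqref{sdde} has a unique global solution, which depends continuously on the data, path by path. Let $T_t$ be the Markov semigroup of $X_t$ on $\cC$, and put
\[
\pi(\dd x)=Z^{-1}e^{-V(x)-\ell|x|^2/2}\dd x,\qquad \Pi=G(\pi),\qquad \Theta\phi(\theta)=\epsilon\phi(-\tau-\theta).
\]
The map $\Theta$ is an isometric involution of $\cC$ that preserves $M$, $\Gamma$ and $\Pi$. The two results of this section are as follows.

\begin{thm}\label{Tgibbs}
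Under Assumption {\rm\ref{A0}}, $\Pi$ is the unique invariant probability measure of $(T_t)$. If $X_0\sim\Pi$, then
\begin{equation}\label{rev}
(X_0,X_\tau)\ \text{ and }\ (\Theta X_\tau,\Theta X_0)\ \text{ have the same law.}
\end{equation}
\end{thm}

\begin{thm}\label{Tent}
Suppose in addition that $\nabla V$ is $L$-Lipschitz, and put $\Lambda=(1+L\tau)^2/\tau$. If $H(P|\Pi)<\infty$, then
\begin{equation}\label{ent}
H(PT_{2\tau}|\Pi)+\frac1{2\Lambda}\cD(PT_{2\tau})\le H(P|\Pi).
\end{equation}
\end{thm}

The idea behind Theorem \ref{Tgibbs} is that, over one delay interval, the old increments of $X$ act on $MX_t$ as a second Brownian noise.

\begin{proof}[Proof of Theorem \ref{Tgibbs}]
\emph{Step 1.} Let $\beta$ and $B$ be independent standard Brownian motions on $[0,\tau]$. Take the product of their law with the measure $e^{-V(y)}\dd y$. This measure may be infinite when $\epsilon=-1$, and we still use the word law for its images. The processes $\beta^\pm=(B\pm\epsilon\beta)/\sqrt2$ are independent standard Brownian motions. Let
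\[
\dd Y=-\tfrac12\nabla V(Y)\dd t+\dd\beta^+,\quad Y(0)=y,\qquad J(t)=\beta^-(t)-\tfrac12\int_0^t\nabla V(Y(s))\dd s .
\]
Define a path $X$ on $[-\tau,\tau]$, up to an additive constant, by
\[
X(t-\tau)-X(-\tau)=\sqrt2\beta(t),\qquad X(t)-X(0)=\sqrt2B(t)-\int_0^t\nabla V(Y(s))\dd s
\]
for $0\le t\le\tau$. Equivalently,
\begin{equation}\label{XY}
\begin{aligned}
X(t)-X(0)&=Y(t)-Y(0)+J(t),\\
\epsilon\big(X(t-\tau)-X(-\tau)\big)&=Y(t)-Y(0)-J(t).
\end{aligned}
\end{equation}
Averaging the two lines shows that $c=Y(t)-MX_t$ does not depend on $t$. Hence $X$ solves \eqref{sdde} with the potential $V(\cdot+c)$.

If $\epsilon=1$, choose the additive constant so that $c=0$. Then $X_0$ has law $Z\Pi$ and is independent of $B$. If $\epsilon=-1$, then $c=y-MX_0$. The pair $(c,X_0)$ is independent of $B$ and has law
\begin{equation}\label{offset}
e^{-V(c+M\phi)}\,\dd c\ G(\gamma)(\dd\phi),
\end{equation}
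where $\gamma$ is the centered Gaussian law with covariance $\tau/2$ times the identity. At $c=0$ the measure in $\phi$ is a multiple of $\Pi$.

\emph{Step 2.} The diffusion $Y$ does not explode and is symmetric with respect to $e^{-V}\dd y$. It is independent of $\beta^-$. So the law of $(Y,\beta^-)$ is preserved by the substitution
\[
Y(t)\mapsto Y(\tau-t),\qquad \beta^-(t)\mapsto\beta^-(\tau)-\beta^-(\tau-t).
\]
This replaces $J(t)$ by $J(\tau)-J(\tau-t)$. The right sides of \eqref{XY} become
\begin{align*}
(Y-J)(\tau-t)-(Y-J)(\tau)&=\epsilon\big(X(-t)-X(0)\big),\\
(Y+J)(\tau-t)-(Y+J)(\tau)&=X(\tau-t)-X(\tau).
\end{align*}
Thus $X$ is replaced by $\hat X(t)=\epsilon X(-t)$, and $c$ is unchanged because $M\hat X_t=MX_{\tau-t}$. Since $(\hat X_0,\hat X_\tau)=(\Theta X_\tau,\Theta X_0)$, this proves \eqref{rev} for $\epsilon=1$.

Let $\epsilon=-1$, and let $X^c$ solve \eqref{sdde} with potential $V(\cdot+c)$ and initial segment $X_0\sim G(\gamma)$. Let $f(\phi,\phi')$ be bounded and continuous, and zero when $|M\phi|+|M\phi'|$ is large. By the symmetry just proved and \eqref{offset},
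\[
\E\Big[e^{-V(c+MX_0)}\big(f(X_0,X^c_\tau)-f(\Theta X^c_\tau,\Theta X_0)\big)\Big]=0
\]
for almost every $c$. The left side is continuous in $c$ by dominated convergence. Taking $c=0$ proves \eqref{rev}.

\emph{Step 3.} By \eqref{rev}, $\Pi T_\tau=\Pi$. The drift is bounded on $[0,2\tau]$ along every continuous path. Therefore the law of $X$ on $[0,2\tau]$, started from $\phi$, is equivalent to that of $\phi(0)+\sqrt2B$ \cite[Chapter 7]{LS}. The measures $T_{2\tau}(\phi,\cdot)$ are thus mutually equivalent, and $T_\tau$ has at most one invariant probability measure. For any $t$, the measure $\Pi T_t$ is $T_\tau$-invariant, so it equals $\Pi$.
\end{proof}

For Theorem \ref{Tent} we need two consequences of a coupling.

\begin{lem}\label{Lcouple}
Let the hypotheses on $V$ in Theorem {\rm\ref{Tent}} hold.

{\rm(i)} Let $f$ be measurable, bounded, and bounded below by a positive constant. Then $u=T_{2\tau}f$ is Lipschitz and
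\[
|\nabla u|^2/u\le2\Lambda\big(T_{2\tau}(f\log f)-u\log u\big).
\]

{\rm(ii)} Let $\dd X=-(\nabla V(MX_t)+r(t))\dd t+\sqrt2\,\dd B$ with $r$ adapted and $X_0\sim P$. Then
\[
H(\cL(X_{2\tau})|\Pi)\le\Lambda\W_2^2(P,\Pi)+\frac12\E\int_0^{2\tau}|r(t)|^2\dd t .
\]
\end{lem}
\begin{proof}
Let $X_0=\phi$ and take $\phi'\in\cC$. Put $D=\phi'-\phi$ on $[-\tau,0]$ and $D(t)=(1-t/\tau)_+D(0)$ for $t\ge0$. The process $X'=X+D$ satisfies $X'_0=\phi'$, $X'_{2\tau}=X_{2\tau}$ and
\[
\dd X'=-\big(\nabla V(MX'_t)+r\big)\dd t+\sqrt2(\dd B+h\,\dd t),\qquad \sqrt2h=\dot D+\nabla V(MX'_t)-\nabla V(MX_t).
\]
We have $\sqrt2|h|\le(\tau^{-1}+L)\|\phi-\phi'\|$ on $[0,\tau]$, and $\sqrt2|h|\le\frac L2\|\phi-\phi'\|$ on $[\tau,2\tau]$. So $|h|$ is bounded by a deterministic function whose square has integral at most $\delta^2:=\Lambda\|\phi-\phi'\|^2$.

(i) Here $r=0$. Let $\xi_t=-\int_0^th\cdot\dd B$, and let $R_t$ be its stochastic exponential. By Girsanov's theorem,
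\[
u(\phi')-u(\phi)=\E[(R_{2\tau}-1)f(X_{2\tau})].
\]
Since $\E(R_t-1)^2\le e^{\delta^2}-1$, the bounded function $u$ is Lipschitz. Also $R_{2\tau}-1-\xi_{2\tau}=\int_0^{2\tau}(R_t-1)\dd\xi_t$ is $O(\delta^2)$ in $L^2$. For $\lambda>0$ we have $\E e^{\pm\lambda\xi_{2\tau}}\le e^{\lambda^2\delta^2/2}$, so the entropy inequality gives
\[
\big|\E[\xi_{2\tau}f(X_{2\tau})]\big|\le\lambda^{-1}\big(T_{2\tau}(f\log f)-u\log u\big)(\phi)+\tfrac12\lambda\delta^2u(\phi).
\]
Minimize over $\lambda$, divide by $\|\phi-\phi'\|$, and let $\phi'\to\phi$.

(ii) Take $(\phi,\phi')$ to be an optimal coupling of $P$ and $\Pi$, independent of $B$. Then $X'$ is the solution of \eqref{sdde} with initial segment $\phi'$, driven by the path $\tilde B=B+\int_0^\cdot(h-r/\sqrt2)\dd t$. The entropy of the law of $(\phi',\tilde B)$ relative to that of $(\phi',B)$ is at most $\frac12\E\int_0^{2\tau}|h-r/\sqrt2|^2\dd t$; see \cite{Leh}. Relative entropy does not increase under the solution map, and $\Pi$ is invariant. The claim follows.
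\end{proof}

\begin{proof}[Proof of Theorem \ref{Tent}]
First let $P=f\Pi$ with $f$ as in Lemma \ref{Lcouple}(i). By \eqref{rev}, applied twice, $PT_{2\tau}=g\Pi$ with $g=(T_{2\tau}(f\circ\Theta))\circ\Theta$. Integrating Lemma \ref{Lcouple}(i) against $\Pi$ gives
\begin{equation}\label{fish}
\int|\nabla g|^2g^{-1}\dd\Pi\le2\Lambda\big(H(P|\Pi)-H(PT_{2\tau}|\Pi)\big).
\end{equation}
The law $M(g\Pi)$ has the Lipschitz density $\bar g(x)=\int g(x\bfe+\chi)\Gamma(\dd\chi)$ with respect to $\pi$. Moreover $|\nabla\bar g|(x)\le\int|\nabla g|(x\bfe+\chi)\Gamma(\dd\chi)$. The Cauchy-Schwarz inequality and Lemma \ref{Lgauss}(i) yield
\begin{align*}
I(M(g\Pi))&=\int|\nabla\bar g|^2\bar g^{-1}\dd\pi\le\int|\nabla g|^2g^{-1}\dd\Pi,\\
\cR(g\Pi)&=\int\Ent_\Gamma\big(g(x\bfe+\cdot)\big)\pi(\dd x)\le\frac\tau4\int|\nabla g|^2g^{-1}\dd\Pi .
\end{align*}
With \eqref{fish}, this is \eqref{ent}.

For a general density $f$, normalize $(f\wedge n)\vee n^{-1}$ and let $n\to\infty$. The right side of \eqref{ent} converges, and the laws at time $2\tau$ converge in total variation. The left side is lower semicontinuous; for $I$ this follows from \eqref{dual}.
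\end{proof}

\section{The free energy and the stationary laws}\label{Sfree}
We return to \eqref{main}, under the following hypotheses.

\begin{assp}\label{A1}
$\cE:\cP_2(\R^d)\to\R$ is L-differentiable with derivative $b$. That is, $\xi\mapsto\cE(\cL(\xi))$ is Fr\'echet differentiable on $L^2$ with gradient $b(\xi,\cL(\xi))$. Moreover
\[
|b(x,\mu)-b(y,\nu)|\le L_1|x-y|+L_2\W_1(\mu,\nu).
\]
We put $L=L_1+L_2$ and $\Lambda=(1+L\tau)^2/\tau$.
\end{assp}

\begin{assp}\label{A2}
There are $c_1,c_2>0$ such that $\cE(\mu)+\frac\ell2\int|x|^2\dd\mu\ge c_1\int|x|^2\dd\mu-c_2$ for all $\mu\in\cP_2(\R^d)$.
\end{assp}

Assumption \ref{A1} covers confining and pair potentials with bounded Hessians, of any sign and size. The particle system is
\begin{equation}\label{part}
\dd X^{i,N}(t)=-b\big(MX^{i,N}_t,MP^N_t\big)\dd t+\sqrt2\,\dd B^i(t)+\sqrt2\,\sigma\,\dd B^0(t),
\end{equation}
where $P^N_t=\frac1N\sum_{i=1}^N\delta_{X^{i,N}_t}$. We also write $P^\infty_t=\cL^1(X_t)$.

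The coefficients are globally Lipschitz, so Picard iteration and synchronous coupling apply as in \cite{Szn,CLY}. They give the following standard facts for square integrable initial segments. Equations \eqref{main} and \eqref{part} have unique strong solutions, and both $P^\infty_t$ and the vector of particle segments are Markov processes. When $\sigma=0$ and $X_0\sim P$, we have $\cL(X_t)=\Phi_tP$ for a continuous semiflow $\Phi$ on $\cP_2(\cC)$, and
\begin{equation}\label{lip}
\W_2(\Phi_tP,\Phi_tQ)\le2e^{Lt}\W_2(P,Q).
\end{equation}
When $\sigma=0$ and the particles start independently with law $P$, we have for every $T$
\begin{equation}\label{poc}
\lim_{N\to\infty}\ \sup_{t\le T}\Big(\E\W_2^2(P^N_t,\Phi_tP)+\W_2(\cL(X^{1,N}_t),\Phi_tP)\Big)=0 .
\end{equation}

In this section and the next, $\sigma=0$. Let $\cG=\{G(\mu):\mu\text{ is critical}\}$.

\begin{thm}\label{TH}
Let Assumptions {\rm\ref{A1}} and {\rm\ref{A2}} hold, and let $P\in\cP_2(\cC)$.

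{\rm(i)} $\cF(\Phi_tP)$ is nonincreasing in $t$ and finite for $t\ge2\tau$. Moreover
\begin{equation}\label{Hthm}
\cF(\Phi_{2\tau}P)+\frac1{2\Lambda}\cD(\Phi_{2\tau}P)\le\cF(P).
\end{equation}

{\rm(ii)} The stationary laws in $\cP_2(\cC)$ are exactly the elements of $\cG$. Every periodic orbit of $\Phi$ is stationary.

{\rm(iii)} The set $\cG$ is not empty, and $\inf_{\Pi\in\cG}\W_1(\Phi_tP,\Pi)\to0$ as $t\to\infty$.
\end{thm}

We first prove a regularization estimate.

\begin{lem}\label{Lreg}
Let Assumption {\rm\ref{A1}} hold and $P\in\cP_2(\cC)$. Then $\cF(\Phi_{2\tau}P)<\infty$. If $\mu_*$ is critical, then $G(\mu_*)$ is stationary and
\[
\cF(\Phi_{2\tau}P)-F(\mu_*)\le K\W_2^2(P,G(\mu_*)),
\]
where $K$ depends only on $L$ and $\tau$.
\end{lem}
\begin{proof}
Write $\mu_t=M\Phi_tP$. Apply Lemma \ref{Lcouple}(ii) with $V=|x|^2/2$ and $r=b(MX_t,\mu_t)-MX_t$. It shows that $S(\mu_{2\tau})+\cR(\Phi_{2\tau}P)<\infty$, which is the first claim.

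A critical $\mu_*$ has a density $e^{-V_*-\ell|x|^2/2}$ with $\nabla V_*=b(\cdot,\mu_*)$. By Theorem \ref{Tgibbs}, the solution of \eqref{sdde} with potential $V_*$ and initial law $G(\mu_*)$ has $MX_t\sim\mu_*$ for all $t$. So it is a stationary solution of \eqref{main}. For $Q=\Phi_{2\tau}P$ and $\nu=MQ$, the definitions give
\[
\cF(Q)-F(\mu_*)=H(Q|G(\mu_*))+\Big[\cE(\nu)-\cE(\mu_*)-\int V_*\,\dd(\nu-\mu_*)\Big].
\]
Let $(\xi_0,\xi_1)$ be an optimal coupling of $\mu_*$ and $\nu$, and let $\xi_s=(1-s)\xi_0+s\xi_1$. The bracket equals
\[
\int_0^1\E\big[\big(b(\xi_s,\cL(\xi_s))-b(\xi_s,\mu_*)\big)\cdot(\xi_1-\xi_0)\big]\dd s\le\frac L2\W_2^2(\nu,\mu_*).
\]
For the entropy, use Lemma \ref{Lcouple}(ii) with $V=V_*$, so that $|r(t)|\le L\W_2(\mu_t,\mu_*)$. By \eqref{lip}, both terms are at most $K\W_2^2(P,G(\mu_*))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TH}]
(i) We may assume $\cF(P)<\infty$. For $x\in(\R^d)^N$, put $\mu_x=\frac1N\sum_i\delta_{x_i}$ and $V_N(x)=N\cE(\mu_x)$. Then $\nabla_{x_i}V_N=b(x_i,\mu_x)$, and $\nabla V_N$ is $L$-Lipschitz. So \eqref{part} is equation \eqref{sdde} in dimension $Nd$. Its partition function $Z_N$ is finite by Assumption \ref{A2}. Let $\Pi_N$ be its Gibbs measure.

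Start the particles independently with law $P$. Let $Q_t$ be the joint law of their segments and $Q^1_t$ its first marginal. In dimension $Nd$, the functional $I$ refers to the potential $V_N$. We have
\begin{equation}\label{HN}
\frac{H(Q_t|\Pi_N)-\log Z_N}N=\frac{S(MQ_t)+\cR(Q_t)}N+\frac\ell2\E|MX^{1,N}_t|^2+\E\,\cE(MP^N_t).
\end{equation}
Assumption \ref{A1} implies $|\cE(\mu)-\cE(\nu)|\le K(1+\W_2(\mu,\delta_0)+\W_2(\nu,\delta_0))\W_2(\mu,\nu)$. By \eqref{poc}, the last two terms in \eqref{HN} therefore converge to their values at $M\Phi_tP$.

Next, $S(MQ_t)\ge NS(MQ^1_t)$. Write the $i$th segment as $x_i\bfe+\chi_i$ with $x_i=MX^{i,N}_t$. Superadditivity and convexity of relative entropy give
\[
\cR(Q_t)=\E H\big(\cL(\chi_1,\dots,\chi_N\mid x)\,\big|\,\Gamma^{\otimes N}\big)\ge\sum_{i=1}^N\E H\big(\cL(\chi_i\mid x_i)\,\big|\,\Gamma\big)=N\cR(Q^1_t).
\]
Both inequalities are equalities at $t=0$. The functionals $S$ and $\cR$ are lower semicontinuous for $\W_2$. Hence \eqref{HN} tends to $\cF(P)$ at $t=0$, and its lower limit is at least $\cF(\Phi_tP)$ for $t>0$. Since $H(Q_t|\Pi_N)\le H(Q_0|\Pi_N)$, we obtain $\cF(\Phi_tP)\le\cF(P)$. The semiflow property gives monotonicity.

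Testing \eqref{dual} with the field $(v(x_1),\dots,v(x_N))$ gives
\[
\frac{I(MQ_t)}N\ge\E\int\Big(2\big(b(x,MP^N_t)+\ell x\big)\cdot v-2\operatorname{div}v-|v|^2\Big)\dd(MP^N_t).
\]
Let $N\to\infty$ and take the supremum over $v$. Together with the bound on $\cR$, this shows $\liminf_N\cD(Q_t)/N\ge\cD(\Phi_tP)$. Now divide \eqref{ent} by $N$ and pass to the limit to get \eqref{Hthm}. Finiteness for $t\ge2\tau$ is Lemma \ref{Lreg}.

(ii) and (iii). Comparison with a Gaussian law gives $S(\mu)\ge-\frac{c_1}2\int|x|^2\dd\mu-K$. Thus $F(\mu)\ge\frac{c_1}2\int|x|^2\dd\mu-K$, and $\cF(\Phi_tP)$ has a finite limit. By \eqref{Hthm}, $\cD(\Phi_tP)\to0$. If $P$ is stationary or periodic, it follows that $\cD(P)=0$, which means $P\in\cG$. With Lemma \ref{Lreg}, this proves (ii).

For any $P$, the laws $\mu_t=M\Phi_tP$, $t\ge2\tau$, have bounded second moments. So they are relatively compact for $\W_1$. By \eqref{dual}, $I$ is lower semicontinuous for $\W_1$, and hence every limit point as $t\to\infty$ is critical. Finally, $\W_2(\Phi_tP,G(\mu_t))\to0$ by Lemma \ref{Lgauss}(ii), and $\W_1(G(\mu),G(\nu))\le\W_1(\mu,\nu)$. This proves (iii).
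\end{proof}

\section{The stability}\label{Sstab}
This section gives a necessary and sufficient condition for exponential stability.

\begin{thm}\label{Tstab}
Let Assumptions {\rm\ref{A1}} and {\rm\ref{A2}} hold, and let $\sigma=0$. The following are equivalent.

{\rm(a)} There is a unique critical point $\mu_*$, and there is $\rho>0$ such that
\begin{equation}\label{lsi}
F(\mu)-\inf F\le\frac1{2\rho}I(\mu)\qquad\text{for all }\mu\in\cP_2(\R^d).
\end{equation}

{\rm(b)} There are $\Pi\in\cP_2(\cC)$ and $K,\kappa>0$ such that
\begin{equation}\label{stab}
\W_2^2(\Phi_tP,\Pi)\le Ke^{-\kappa t}\W_2^2(P,\Pi)\qquad\text{for all }P\in\cP_2(\cC),\ t\ge0.
\end{equation}
In this case $\Pi=G(\mu_*)$. One may take $K$ depending only on $L,\tau,\rho$, and
\begin{equation}\label{rate}
\kappa=\frac1{2\tau}\log\Big(1+\frac1A\Big),\qquad A=(1+L\tau)^2\Big(\frac1{\rho\tau}+\frac12\Big).
\end{equation}
\end{thm}

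Both implications use the fact that a law with small $\cD$ is almost stationary.

\begin{lem}\label{Lslow}
Under Assumption {\rm\ref{A1}}, $\W_2(\Phi_tP,P)\le K\sqrt{\cD(P)}$ for all $P\in\cP_2(\cC)$, where $K$ depends only on $L$, $\tau$ and $t$.
\end{lem}
\begin{proof}
By Lemma \ref{Lgauss}(ii) and \eqref{lip}, it suffices to treat $P=G(\mu)$ with $I(\mu)<\infty$. Let $p$ be the density of $\mu$.

Suppose first that $\mu$ is a Gaussian convolution of a compactly supported law. Then $V=-\log p-\ell|x|^2/2$ has a bounded Hessian. By Theorem \ref{Tgibbs}, the solution $X'$ of \eqref{sdde} with this potential and initial law $G(\mu)$ is stationary. In particular,
\[
\E|b(MX'_s,\mu)-\nabla V(MX'_s)|^2=I(\mu)\qquad\text{for all }s\ge0.
\]
Let $X$ solve \eqref{main} with the same initial segment and noise, and put $\Delta(t)^2=\E\sup_{s\le t}|X(s)-X'(s)|^2$. Then $\Delta(t)\le\int_0^t(L\Delta(s)+\sqrt{I(\mu)})\dd s$. Gronwall's inequality gives
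\begin{equation}\label{slow}
\W_2(\Phi_tG(\mu),G(\mu))\le2te^{Lt}\sqrt{I(\mu)}.
\end{equation}

In general, $q=\sqrt p$ belongs to $H^1$ and $I(\mu)=\|2\nabla q+(b(\cdot,\mu)+\ell x)q\|_{L^2}^2$. Convergence of $q$ in the norm $\|\nabla q\|_{L^2}+\|(1+|x|)q\|_{L^2}$ implies convergence of $\mu$ in $\W_2$ and of $I(\mu)$. Normalized smooth cutoffs of $q$ converge in this norm, so we may assume that $p$ has compact support. Let $q_\delta^2$ be its convolution with a Gaussian density of variance $\delta\to0$. Then $q_\delta\to q$ in the weighted $L^2$ norm. Also $\|\nabla q_\delta\|_{L^2}\le\|\nabla q\|_{L^2}$ by convexity of the Fisher information, so $\nabla q_\delta\to\nabla q$ strongly. By \eqref{lip}, the bound \eqref{slow} passes to the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tstab}]
Assume (a). Then $F(\mu_*)=\inf F$. Put $\Pi=G(\mu_*)$, $P_n=\Phi_{2n\tau}P$ and $f_n=\cF(P_n)-\inf F\ge0$. For $n\ge1$, \eqref{lsi} and \eqref{Hthm} give
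\[
f_{n+1}\le\Big(\frac1{2\rho}+\frac\tau4\Big)\cD(P_{n+1})\le A(f_n-f_{n+1}).
\]
So $f_{n+1}\le e^{-2\kappa\tau}f_n$, while $f_1\le K\W_2^2(P,\Pi)$ by Lemma \ref{Lreg}. For $n\ge2$, Lemma \ref{Lslow} and \eqref{Hthm} yield
\[
\W_2(P_{n+1},P_n)\le K\sqrt{\cD(P_n)}\le K\sqrt{f_{n-1}}\le Ke^{-\kappa n\tau}\W_2(P,\Pi).
\]
Thus $(P_n)$ converges for $\W_2$, and the limit is $\Pi$ by Theorem \ref{TH}(iii). Summing the geometric series gives \eqref{stab} at the times $2n\tau$, $n\ge2$. The other times follow from \eqref{lip}.

Assume (b). Then $\Pi$ is the only stationary law. By Theorem \ref{TH}(ii), there is a unique critical point $\mu_*$ and $\Pi=G(\mu_*)$. Since $\cF$ is lower semicontinuous for $\W_2$,
\[
F(\mu)=\cF(G(\mu))\ge\liminf_{t\to\infty}\cF(\Phi_tG(\mu))\ge F(\mu_*)
\]
for every $\mu$. So $\mu_*$ minimizes $F$.

Now let $I(\mu)<\infty$ and $P=G(\mu)$. Choose $T$ with $Ke^{-\kappa T}\le1/4$ in \eqref{stab}. The triangle inequality and Lemma \ref{Lslow} give
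\begin{equation}\label{WI}
\W_2(\mu,\mu_*)\le\W_2(P,\Pi)\le2\W_2(P,\Phi_TP)\le K\sqrt{I(\mu)}.
\end{equation}
Let $(\xi,\eta)$ be an optimal coupling of $\mu$ and $\mu_*$. By Assumption \ref{A1},
\[
\cE(\mu_*)\ge\cE(\mu)+\E[b(\xi,\mu)\cdot(\eta-\xi)]-\tfrac L2\E|\eta-\xi|^2 .
\]
Add Lemma \ref{Ltangent} and the tangent inequality for the convex function $\ell|x|^2/2$. As in the HWI inequality of \cite{OV}, this gives
\[
F(\mu)-F(\mu_*)\le\sqrt{I(\mu)}\,\W_2(\mu,\mu_*)+\tfrac L2\W_2^2(\mu,\mu_*).
\]
Together with \eqref{WI}, this proves \eqref{lsi}.
\end{proof}

\begin{remark}
For $\epsilon=1$, the functionals $F$ and $I$ do not involve $\tau$. So exponential stability at one delay implies exponential stability at every delay. As $\tau\to\infty$, \eqref{rate} gives $\kappa\sim L^{-2}\tau^{-3}$, and this order cannot be improved. Indeed, for $b=Lx$ the mean has the characteristic equation $e^{-s\tau}=-(1+2s/L)$. Put $z=s\tau$ and $\eta=2/(L\tau)$. The equation $z=\mathrm i\pi-\log(1+\eta z)$ has a solution with $\operatorname{Re}z=-\pi^2\eta^2/2+O(\eta^3)$. Hence every rate in \eqref{stab} is at most $(4\pi^2+o(1))L^{-2}\tau^{-3}$.
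\end{remark}

\section{Common noise and conditional propagation of chaos}\label{Scommon}
We now allow $\sigma\ge0$, and $\Phi$ still denotes the semiflow for $\sigma=0$. The first result applies to every energy that satisfies the criterion. Unlike the stability equivalence in \cite{CLY}, it holds for fixed $N$ as $t\to\infty$.

\begin{thm}\label{Tpart}
Let Assumptions {\rm\ref{A1}} and {\rm\ref{A2}} and condition {\rm(a)} hold, and let $\Pi=G(\mu_*)$. There are constants $K,\kappa'>0$, $N_0$ and a sequence $\delta_N\to0$, with $\delta_\infty=0$, all independent of $\sigma$ and of the square integrable initial data, such that
\begin{equation}\label{unif}
\E\W_2^2(P^N_t,\Pi)\le K\big(e^{-\kappa't}\,\E\W_2^2(P^N_0,\Pi)+\sigma^2+\delta_N\big)
\end{equation}
for $t\ge\tau$ and $N_0\le N\le\infty$. If $\sigma=0$ and the particles start independently with law $\cL(X_0)$, then
\begin{equation}\label{upoc}
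\lim_{N\to\infty}\ \sup_{t\ge0}\E\W_2^2(P^N_t,P^\infty_t)=0 .
\end{equation}
\end{thm}
\begin{proof}
Choose $T\ge\tau$ with $Ke^{-\kappa T}\le1/8$ in \eqref{stab}. Let $P^N_0$ be deterministic, and put $Q_t=\Phi_tP^N_0$ and $R^2=1+\int\|\phi\|^2\dd P^N_0$. We claim that
\begin{equation}\label{step}
\E\W_2^2(P^N_t,Q_t)\le K(\sigma^2+\delta_NR^2),\qquad\tau\le t\le T+\tau .
\end{equation}
For $N=\infty$, this follows from synchronous coupling and Gronwall's inequality.

Let $N<\infty$, with initial segments $\phi_1,\dots,\phi_N$. Let $\tilde X^i$ solve
\[
\dd\tilde X^i=-b(M\tilde X^i_t,MQ_t)\dd t+\sqrt2\,\dd B^i,\qquad\tilde X^i_0=\phi_i .
\]
These processes are independent, and the empirical measure $\tilde Q_t$ of their segments has mean $Q_t$. By Gronwall's inequality,
\[
\frac1N\sum_i\E\sup_{t\le T+\tau}|X^{i,N}(t)-\tilde X^i(t)|^2\le K\Big(\sigma^2+\sup_{t\le T+\tau}\E\W_2^2(M\tilde Q_t,MQ_t)\Big).
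\]
So it suffices to bound this last supremum, and $\E\W_2^2(\tilde Q_t,Q_t)$ for $\tau\le t\le T+\tau$, by $\delta_NR^2$.

Put $\xi_i=\tilde X^i_t/R$, and let $(\xi'_i)$ be an independent copy of $(\xi_i)$. By convexity of $\W_2^2$, the quantity $R^{-2}\E\W_2^2(\tilde Q_t,Q_t)$ is at most the mean squared $\W_2$ distance between the empirical measures of these two samples. Since the noise is additive, $\E\|\xi_i-\xi_i'\|^2\le K$ whatever $\phi_i$ is.

Fix $r,\eta>0$. At most $N/r^2$ indices have $\|\phi_i\|>rR$. For these, match $\xi_i$ with $\xi'_i$, at a total mean cost of at most $K/r^2$. For the other indices, the $\frac14$-H\"older norm of $\xi_i$ has a fourth moment bounded in terms of $r$. Here we use $t\ge\tau$ and $|b(x,MQ_s)|\le K(R+|x|)$. Hence there is a map $g$ from $\cC$ to a finite subset, chosen independently of $N$, $t$ and the $\phi_i$, such that $\E\|\xi_i-g(\xi_i)\|^2\le\eta$ for these indices. The numbers of times that a given value of $g$ occurs in the two samples differ by at most $\sqrt N$ in mean. Altogether,
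\[
R^{-2}\E\W_2^2(\tilde Q_t,Q_t)\le K(r^{-2}+\eta)+K_{r,\eta}N^{-1/2}.
\]
The same argument applies in $\R^d$ to $M\tilde X^i_t/R$, for all $t\le T+\tau$. The infimum over $r$ and $\eta$ defines $\delta_N\to0$, and \eqref{step} follows.

Put $e_n=\E\W_2^2(P^N_{nT},\Pi)$. The Markov property, \eqref{stab} and \eqref{step} give
\[
e_{n+1}\le\tfrac14e_n+K\big(\sigma^2+\delta_N(1+e_n)\big)\le\tfrac12e_n+K(\sigma^2+\delta_N)
\]
for large $N$. Similarly $\E\W_2^2(P^N_{nT+s},\Pi)\le K(e_n+\sigma^2+\delta_N)$ for $\tau\le s\le T+\tau$. This proves \eqref{unif}. For \eqref{upoc}, use \eqref{poc} on an interval $[0,T']$, use \eqref{stab} and \eqref{unif} after $T'$, and let $N\to\infty$ and then $T'\to\infty$.
\end{proof}

Under a structural hypothesis, the effect of the common noise can be computed exactly.

\begin{assp}\label{A3}
$\cE(\mu)=U(\bar\mu)+\cE_0(\mu)$, where $\cE_0$ is invariant under translations of $\mu$.
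\end{assp}

This covers a quadratic confinement together with any translation invariant pair interaction. Under Assumptions \ref{A1} and \ref{A2}, $\nabla U(x)=b(x,\delta_x)$ is Lipschitz and $U(x)+\ell|x|^2/2\ge c_1|x|^2-K$. The energy
\[
\cE^\circ(\mu)=\tfrac12|\bar\mu|^2+\cE_0(\mu)
\]
also satisfies Assumption \ref{A1}. It satisfies Assumption \ref{A2} as well, as one sees by applying the bound for $\cE$ to centered laws. Let $\Phi^\circ$ be its semiflow and $\cG^\circ$ its set of stationary laws.

\begin{thm}\label{Tcommon}
Let Assumptions {\rm\ref{A1}, \ref{A2}} and {\rm\ref{A3}} hold, and let $\sigma>0$. Let $\zeta=z\bfe+\sigma\chi$, where $\chi\sim\Gamma$ and $z$ is independent of $\chi$, with density proportional to $\exp(-\sigma^{-2}(U(z)+\ell|z|^2/2))$.

{\rm(i)} The invariant probability measures of the $\cP_2(\cC)$-valued process $\cL^1(X_t)$ are exactly the laws of $Q(\cdot-\zeta)$, where $Q$ is a random element of $\cG^\circ$ independent of $\zeta$. In particular, the invariant measure is unique if and only if $\cE^\circ$ has only one critical point.

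{\rm(ii)} For every $N$, the segment process of \eqref{part} has a unique invariant law. Under it, $x=(MX^{i,N}_t)_{i\le N}$ has density proportional to
\[
\exp\Big(-\frac{U(\bar x)+\ell|\bar x|^2/2}{\sigma^2+1/N}-N\cE_0(\mu_x)-\frac\ell2\sum_{i=1}^N|x_i-\bar x|^2\Big),\qquad\bar x=\frac1N\sum_{i=1}^Nx_i .
\]

{\rm(iii)} Suppose that $U(x)=k|x|^2/2$ and that $\cE^\circ$ satisfies condition {\rm(a)}. If the particles start independently with law $\cL(X_0)\in\cP_2(\cC)$, then \eqref{upoc} holds.
\end{thm}
\begin{proof}
The derivative of $\cE_0$ is $b_0(x,\mu)=b(x,\mu)-\nabla U(\bar\mu)$. By translation invariance, $\int b_0(x,\mu)\mu(\dd x)=0$, and $b_0$ is unchanged when $x$ and $\mu$ are translated together. Hence $\bar X=\E^1X$ satisfies
\begin{equation}\label{bary}
\dd\bar X(t)=-\nabla U(M\bar X_t)\dd t+\sqrt2\,\sigma\,\dd B^0(t).
\end{equation}
The process $X-\bar X$ has conditional mean zero, and it solves \eqref{main} with energy $\cE^\circ$ and no common noise. So the centered conditional law evolves by $\Phi^\circ$.

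(i) The process $\bar X/\sigma$ solves \eqref{sdde} with potential $\sigma^{-2}U(\sigma\,\cdot)$. By Theorem \ref{Tgibbs} and Step 3 of its proof, $\cL(\zeta)$ is invariant for \eqref{bary} and is the only law preserved at time $\tau$. Integrating the critical point equation for $\cE^\circ$ gives $(1+\ell)\bar\mu=0$, so the elements of $\cG^\circ$ are centered. The laws described in (i) are therefore invariant.

Conversely, start from an invariant measure, and let $Q$ be the centered law at time $0$. The $\W_1$ distance from $\Phi^\circ_tQ$ to $\cG^\circ$ has a distribution that does not depend on $t$. It tends to zero by Theorem \ref{TH}(iii), so it vanishes almost surely. The set $\cG^\circ$ is $\W_1$-closed in $\cP_2(\cC)$, because $\cD$ is lower semicontinuous. Thus $Q\in\cG^\circ$, and the centered law is constant in time. Given $Q$, the law of $\bar X_0$ is then preserved by \eqref{bary} at time $\tau$, so it equals $\cL(\zeta)$.

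(ii) Put $s^2=\sigma^2+1/N$ and $\bar X^N=\frac1N\sum_iX^{i,N}$. The vector $(X^{i,N}-\bar X^N)_i$ lies in the subspace of configurations with sum zero. Its noise is the orthogonal projection of $\sqrt2(B^i)_i$ on that subspace, which is independent of the noise of $\bar X^N$. Therefore $(\bar X^N/s,(X^{i,N}-\bar X^N)_i)$ solves \eqref{sdde} with the potential $(z,y)\mapsto s^{-2}U(sz)+N\cE_0(\mu_y)$. Apply Theorem \ref{Tgibbs}.

(iii) The centered versions of $P^N_t$ and $P^\infty_t$ depend neither on $U$ nor on $\sigma$, and centering is $2$-Lipschitz for $\W_2$. So they satisfy \eqref{upoc}, by Theorem \ref{Tpart} for $\cE^\circ$. It remains to bound $D=\bar X^N-\bar X$. The common noise cancels, and $\sqrt ND$ solves \eqref{sdde} with $V=U$. Since $k+\ell>0$, the energy $\int U\dd\mu$ satisfies (a) by Gross's inequality. Theorem \ref{Tstab} then gives
\[
\sup_{t\ge0}\E\|D_t\|^2\le K\big(N^{-1}+\E\|D_0\|^2\big).
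\]
The right side tends to zero by the law of large numbers in $\cC$.
\end{proof}

\section{Examples}\label{Sex}
In both examples $d=1$, $\epsilon=-1$ and $\sigma=0$.

\begin{expl}\label{Elaser}
The phase of an oscillator with delayed feedback is modeled by
\[
\dd X(t)=\big(\omega-k\sin(X(t)-X(t-\tau))\big)\dd t+\sqrt2\,\dd B(t).
\]
This is \eqref{sdde} with $V(x)=-\omega x-\frac k2\cos2x$. By Theorem \ref{Tgibbs}, the stationary density of $r=X(t)-X(t-\tau)$ is proportional to
\[
\exp\Big(-\frac{(r-\omega\tau)^2}{4\tau}+\frac k2\cos r\Big).
\]
Thus the stationary density given by the effective potential of \cite{MST,DJK} is exact for all $\omega$, $k$ and $\tau$.
\end{expl}

\begin{expl}
Consider agents that reinforce their recent displacement and align it with that of the population, with strength $k>0$:
\[
\dd X(t)=\big(\tanh(MX_t)-k(MX_t-\E MX_t)\big)\dd t+\sqrt2\,\dd B(t).
\]
Here $\cE(\mu)=\frac k2\operatorname{Var}(\mu)-\int\log\cosh x\,\dd\mu$, and Assumptions \ref{A1} and \ref{A2} hold. We claim that \eqref{stab} holds if and only if
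\[
\tau<\tau_c:=1+\sqrt{1+4/k}.
\]

Put $a=k+2/\tau$, and let $\nu_h$ have density $\cosh(x)\,e^{-ax^2/2+hx-\psi(h)}$. Then $\psi(h)=\psi(0)+h^2/(2a)+\log\cosh(h/a)$. The critical points are the laws $\nu_{km}$ with $m=\psi'(km)$, that is,
\[
2m/\tau=\tanh(km/a).
\]
The inequality $k/a>2/\tau$ is equivalent to $\tau>\tau_c$. So $m=0$ is the only solution for $\tau\le\tau_c$, and there are three solutions $0,\pm m_*$ for $\tau>\tau_c$. The two new stationary laws travel with mean velocities $\pm2m_*/\tau$. By Theorem \ref{TH}(iii) and continuity in time, every solution converges in $\W_1$ to one of these finitely many laws.

For any $\mu$ with mean $m$,
\[
F(\mu)=H(\mu|\nu_{km})+f(m),\qquad f(m)=km^2/2-\psi(km),
\]
and $I(\mu)$ is the Fisher information of $\mu$ relative to $\nu_{km}$. Each $\nu_h$ is a translate of a Gaussian convolution of a law on $\{\pm1/a\}$. So it satisfies a logarithmic Sobolev inequality uniformly in $h$ \cite{BGMZ}, and hence a transport inequality \cite{OV}. These give
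\[
H(\mu|\nu_{km})\le KI(\mu),\qquad f'(m)^2=k^2|m-\psi'(km)|^2\le k^2\W_2^2(\mu,\nu_{km})\le KI(\mu).
\]
If $\tau<\tau_c$, then $f''\ge\frac ka(\frac2\tau-\frac ka)>0$. Thus $f(m)-f(0)\le Kf'(m)^2$, and \eqref{lsi} holds.

If $\tau=\tau_c$, take $\mu=\nu_h$ with $h\to0$. Then $I(\mu)=(h-k\psi'(h))^2=O(h^6)$. On the other hand $F(\mu)-\inf F\ge f(\psi'(h))-f(0)$, which is of order $h^4$. So \eqref{lsi} fails. If $\tau>\tau_c$, uniqueness fails. The claim now follows from Theorem \ref{Tstab}.
\end{expl}

\section{Conclusions}\label{Scon}
When a gradient drift is evaluated at the half sum or half difference of the present and delayed states, the Gibbs structure persists at every delay. For coercive energies with Lipschitz derivative and no common noise, this determines all stationary laws and gives a necessary and sufficient condition for exponential stability. The condition also yields uniform-in-time estimates for particles and under common noise.

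The method needs additive noise and equal weights. With common noise, the exact description of invariant measures needs Assumption \ref{A3}; for other energies we prove only the estimate \eqref{unif}. We have not obtained a rate for $\delta_N$, and the entropy estimates do not cover superlinear drifts, although Theorem \ref{Tgibbs} does.

\end{document}
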